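# GibbsTree: Private Hierarchical Decompositions without the Depth Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A private hierarchical decomposition splits a domain recursively and tries to continue wherever many records remain. PrivTree, due to Zhang, Xiao and Xie, does this under $\varepsilon$-differential privacy with noise that does not grow with the depth. The depth returns as a bias, however: a node at depth $h$ is reliably split only if it holds $\Omega(h/\varepsilon)$ records. This order is optimal in the worst case, and the best later algorithms have the same bound. We ask how many records a decomposition costs *on a given dataset*.

We show that the cost is $\ln(1/p)/\varepsilon$ records per split, paid only once, where $p$ is the probability of splitting an empty node. Our algorithm, *GibbsTree*, replaces the bias by a ratio of partition functions and uses constant arithmetic per node. Suppose that some algorithm with the same $p$ and slightly less budget, even one designed for the dataset, splits the nodes that hold more than $\Delta$ records. Then GibbsTree splits those that hold more than $O(\Delta+1/\varepsilon)$, whatever their depth and whatever the size of the dataset. We also find the optimal worst-case constant, and an exactly optimal worst-case rule for Gaussian differential privacy.

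## 1 Introduction

Many private synopses are trees. A quadtree refines the dense parts of a map [3], and a trie refines the common prefixes of a set of strings. In both cases we must decide which nodes to split, and one record affects every decision along its path.

PrivTree [20] makes these decisions with noise of scale $O(1/\varepsilon)$. To do so, it subtracts $\mathit{depth}(v)\cdot\delta$ from the count of each node $v$, where $\delta=\Theta(1/\varepsilon)$ for constant fanout. In effect, a node pays $\delta$ records for each of its ancestors, and its siblings pay for the same ancestors again. Even on evenly spread data, PrivTree therefore stops at cells with $\Omega(\varepsilon^{-1}\log n)$ records.

For a single cluster hidden at depth $h$, a cost linear in $h$ is unavoidable. Lebeda and Wu [17] recently attained the worst-case optimal error $O(h/\varepsilon)$ for classifying all nodes of a binary trie. The worst case does not tell us whether nodes can share the cost of their common ancestors. We therefore ask:

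> *Which trees can a given dataset pay for, and is there one private algorithm that finds them on every dataset?*

**Contributions.** We show that a tree is affordable essentially when the cell of every node holds $\ln(1/p)/\varepsilon$ records for each split inside it. Depth plays no further role. Necessity is a packing argument. For sufficiency, we turn a smoothed form of the packing bound into the splitting rule itself, and derive privacy from a correlation inequality. Our results are as follows.

1. We present GibbsTree and prove that its worst-case cost per level is optimal, including the constant. (Sections 3.2–3.4)
2. We prove that GibbsTree, with a privately chosen threshold, is instance-optimal against competitors whose budget may be arbitrarily close to its own. This also improves the error bound of [17], exponentially on some inputs. (Section 3.5)
3. Under Gaussian differential privacy, we give a rule whose worst-case splitting probability is exactly optimal at every depth and count. (Section 4)
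4. We extend the GibbsTree rule to arbitrary counting queries, obtaining a zero-threshold sparse vector technique with no cutoff. (Section 5)

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are *neighbors* if they differ by the addition of one record. An algorithm is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if the probability of any output event changes by a factor of at most $e^{\varepsilon}$ between neighbors [6]. Removing $k$ records then changes it by a factor of at most $e^{k\varepsilon}$ (*group privacy*). Budgets add under composition. A statistic that changes by at most one between neighbors can be released with $\varepsilon$-DP by adding Laplace noise $\mathit{Lap}(1/\varepsilon)$.

### 2.2 Hierarchical Decompositions

The *hierarchy* is a public rooted tree, finite or infinite, in which each node has at most $\beta$ children, where $\beta\ge2$. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$.

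A *record* is a downward path from the root, finite or infinite. For a spatial point, it is the sequence of cells that contain the point. A dataset $D$ is a multiset of $n$ records. The *count* $c(v)$ is the number of records through $v$, and $v$ is *empty* if $c(v)=0$.

An algorithm chooses an ancestor-closed set of nodes to *split*. Its output tree $\mathcal T$ consists of the root and all children of split nodes. We fix $p\le 1/(2\beta)$ and a failure probability $\gamma<1/4$.

**Definition 2.1 (Soundness).** An algorithm is *sound* if, for every dataset and every finite set $A$ of empty nodes, it splits all of $A$ with probability at most $p^{|A|}$.

A top-down algorithm is sound if it splits each empty node with conditional probability at most $p$. PrivTree with a nonnegative threshold does this below the root, with $p=1/(2\beta)$, and relies on it to terminate. Some such requirement is needed to compare algorithms on one dataset, since otherwise an algorithm could have the answer built in.

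**Definition 2.2 (Margin).** An algorithm has *margin* $\Delta$ on $D$ if each node with $c(v)>\Delta$ is split with probability at least $1-\gamma$. We write $\Delta^*(D,\varepsilon)$ for the least nonnegative integer margin that any sound $\varepsilon$-DP algorithm has on $D$.

| Notation | Description |
|---|---|
| $K$ | $1/p-1$ |
| $\Gamma(A)$ | the records that pass through at least one node of $A$ |
| $N_\theta(u)$ | the number of nodes $v\succeq u$ with $c(v)>\theta$ |
| $S,\ R$ | the nodes split so far, and those tested and rejected so far |

## 3 Private Decompositions at the Optimal Cost

We first bound what any algorithm can do, and then turn that bound into an algorithm. Proofs not given in the text are in the appendix.

### 3.1 PrivTree Revisited

PrivTree splits $v$ when
$$\max\{\theta-\delta,\ c(v)-\mathit{depth}(v)\,\delta\}+\mathit{Lap}(\lambda)>\theta,$$
where $\lambda=\frac{2\beta-1}{(\beta-1)\varepsilon}$ and $\delta=\lambda\ln\beta$. For $\theta\ge0$, a node at depth $h\ge1$ with $c(v)\le(h-1)\delta$ is thus treated exactly like an empty node.

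Privacy itself demands less. The next lemma is a packing argument in the style of [13].

**Lemma 3.1.** *Every sound $\varepsilon$-DP algorithm satisfies the following on every dataset.*

*(a) It splits all nodes of a finite set $A$ with probability at most $p^{|A|}e^{\varepsilon|\Gamma(A)|}$.*

*(b) If it has margin $\Delta$, then $\varepsilon\,c(u)\ge(1-2\sqrt\gamma)\ln(1/p)\,N_\Delta(u)$ for every node $u$.*

PrivTree compares $c(u)$ with the number of splits *above* $u$. Lemma 3.1 compares it with the number of splits *below* $u$. A small, deep cell has many of the former and may need very few of the latter.

### 3.2 Rationale Behind the Splitting Rule

By Lemma 3.1(a), the probability of splitting all of $S$ is at most $1/\max_{A\subseteq S}p^{-|A|}e^{-\varepsilon|\Gamma(A)|}$. We replace this maximum by a similar sum and aim to attain the resulting probability exactly. When a node is rejected, we write off its records. This leads to
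$$Z(S,R)=\sum_{A\subseteq S}K^{|A|}\,e^{-\varepsilon|\Gamma(A\cup R)|}.\tag{1}$$
For an untested node $v$, separating the sets $A$ that contain $v$ gives
$$Z(S+v,R)=Z(S,R)+K\,Z(S,R+v).\tag{2}$$
We may therefore define
$$\Pr[\text{split }v]=\frac{Z(S,R)}{Z(S+v,R)},\qquad \Pr[\text{reject }v]=\frac{K\,Z(S,R+v)}{Z(S+v,R)}.\tag{3}$$
An empty node is split with probability exactly $1/(1+K)=p$, so the rule is sound.

A second reading of (1) will be useful. Mark each record independently with probability $1-e^{-\varepsilon}$, and call a node *blank* if no marked record passes through it. Expanding the first product below shows that
$$Z(S,R)=\mathbb E\Big[\prod_{u\in S}\big(1+K\,\mathbf 1[u\text{ blank}]\big)\prod_{r\in R}\mathbf 1[r\text{ blank}]\Big].\tag{4}$$
Reweighting the markings by this integrand gives a Gibbs distribution. If $\zeta(v)$ is its probability that $v$ is blank, then (3) splits $v$ with probability $1/(1+K\zeta(v))$. The algorithm never draws the marks.

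### 3.3 The GibbsTree Algorithm

On a tree, the rest of the hierarchy affects $v$ through one number $\Lambda\ge1$. The quantity $\varepsilon^{-1}\ln\Lambda$ plays the role of PrivTree's bias. It grows by at most $\ln(1/p)/\varepsilon$ per level, and it falls when sibling cells have records to spare.

> **Algorithm 1: GibbsTree$(D,\varepsilon,p,\theta)$**, for an integer $\theta\ge0$
>
> Put $c_\theta(v)=\max\{0,c(v)-\theta\}$, call Visit(root, 1), and output only the tree.
>
> **Visit$(v,\Lambda)$**
> 1. Split $v$ with probability $\dfrac{e^{\varepsilon c_\theta(v)}-1+\Lambda}{e^{\varepsilon c_\theta(v)}-1+\Lambda/p}$. Otherwise reject $v$ and return $1$.
> 2. Set $y\leftarrow e^{-\varepsilon c_\theta(v)}$.
> 3. For each child $w$ of $v$, in a fixed order, set $y'\leftarrow y\,e^{\varepsilon c_\theta(w)}$ and then $y\leftarrow y'\cdot\text{Visit}(w,\ 1-y'+y'\Lambda/p)$.
> 4. Return $y/(p+(1-p)y)$.

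**Lemma 3.2.** *There is a dataset $D_\theta$ with counts $c_\theta$, and neighbors $D,D'$ give equal or neighboring $D_\theta,D'_\theta$. Algorithm 1 applies rule (3) to $D_\theta$ in depth-first order.*

**Privacy Analysis.** By Lemma 3.2, it suffices to analyze rule (3). Fix a dataset, an additional record $x$, and a finite sequence of decisions.

Give $x$ weight $s\in[0,\varepsilon]$ and every other record weight $\varepsilon$. In (1), replace $\varepsilon|\Gamma(\cdot)|$ by the total weight $\omega(\Gamma(\cdot))$. Then $s=0$ and $s=\varepsilon$ give the two neighbors. Define
$$\pi(S,R)=-\frac{d}{ds}\ln Z(S,R).$$
This is the probability that $x\in\Gamma(A\cup R)$ when $A$ is drawn in proportion to its term $\nu(A)$ in (1). In particular, $0\le\pi\le1$.

We claim that
$$\pi(S,R)\ \le\ \pi(S+v,R)\ \le\ \pi(S,R+v).\tag{5}$$
The FKG inequality [8] states that if positive weights on the subsets of a finite set satisfy $\nu(A\cup B)\nu(A\cap B)\ge\nu(A)\nu(B)$, then increasing functions are nonnegatively correlated. Our weights satisfy this condition because weighted coverage is submodular.

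Adding $v$ to $R$ multiplies $\nu(A)$ by
$$f(A)=\exp\big(-\omega(\Gamma(\{v\})\setminus\Gamma(A\cup R))\big),$$
which is increasing in $A$. The indicator $I(A)=\mathbf 1[x\in\Gamma(A\cup R)]$ is also increasing. Hence
$$\pi(S,R+v)\ \ge\ \frac{\mathbb E_\nu[fI]}{\mathbb E_\nu[f]}\ \ge\ \mathbb E_\nu[I]=\pi(S,R).$$
By (2), $\pi(S+v,R)$ is a convex combination of $\pi(S,R)$ and $\pi(S,R+v)$. This proves (5).

Differentiating (3) gives
$$\frac{d}{ds}\ln\Pr[\text{split }v]=\pi(S+v,R)-\pi(S,R),$$
$$\frac{d}{ds}\ln\Pr[\text{reject }v]=\pi(S+v,R)-\pi(S,R+v).$$
By (5), the absolute value of either derivative is at most the increase in $\pi$ caused by that decision. These increases sum to at most $1$. Integrating over $s\in[0,\varepsilon]$ shows that the log-probability of the whole sequence changes by at most $\varepsilon$. We have proved the following.

**Theorem 3.1.** *GibbsTree is sound and $\varepsilon$-DP.*

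Privacy and soundness together also force the recursion to stop.

**Lemma 3.3.** *For every integer $t\ge0$, $\Pr[|\mathcal T|>t]\le e^{\varepsilon n-t/(6\beta)}$. Thus GibbsTree terminates almost surely, and $\mathbb E|\mathcal T|=O(\beta(\varepsilon n+1))$.*

### 3.4 Utility Analysis

In this subsection $\theta=0$. For other thresholds, the statements apply to $D_\theta$. We start with the worst case.

**Theorem 3.2.** *Let $v$ have depth $h$, and put $Q=p^{h+1}e^{\varepsilon c(v)}$. GibbsTree splits $v$ with probability at least $Q/(1+Q)$. If every record passes through $v$, no sound $\varepsilon$-DP algorithm splits $v$ with probability above $Q$.*

The optimal worst-case cost per level is therefore exactly $\ln(1/p)/\varepsilon$. For a quadtree with PrivTree's $p=1/8$, this is about $2.08/\varepsilon$, while $\delta\approx3.23/\varepsilon$.

The next theorem does not mention depth. It is a converse to Lemma 3.1(b) with the same leading constant. Write $N(u)=N_0(u)$, and let $\ell(u)$ be the largest number of pairwise incomparable nonempty nodes in the subtree of $u$.

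**Theorem 3.3.** *Let $v$ be nonempty and $\eta\in(0,1)$. Suppose that every $u\preceq v$ satisfies*
$$\varepsilon c(u)\ \ge\ \Big(\ln\frac1p+\eta\Big)N(u)+\ell(u)\ln\frac1{p\eta}+\ln\frac{36\,N(u)^6}{p\gamma^2}.\tag{6}$$
*Then GibbsTree splits $v$ with probability at least $1-\gamma$.*

In a large tree, some nonempty nodes will be rejected, and each rejection writes off records that could have paid for the ancestors of $v$. The proof controls this loss with one supermartingale per ancestor, which avoids a union bound over the tree.

### 3.5 Parameterization and Instance Optimality

**Choice of $\theta$.** Fix $\eta\le1/10$ and $\gamma\le\eta^2/4$. Put
$$L=\ln\frac1{p\gamma},\qquad m=\frac{\ln(1/p)}{(1-6\eta)\varepsilon}.$$
We want the smallest threshold whose tree the data can afford:
$$\theta^*(D)=\min\{\theta\in\mathbb Z_{\ge0}:\ m\,N_\theta(u)\le c(u)+\theta\ \text{ for all }u\}.\tag{7}$$
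One record can change $N_\theta(u)$ enormously, but raising $\theta$ by one absorbs the change. A similar shift underlies the mechanism of [7].

**Lemma 3.4.** *$\theta^*$ changes by at most one between neighbors.*

*Tuned GibbsTree* draws
$$\theta=\max\Big\{0,\ \Big\lceil\theta^*(D)+\frac{3L}{\eta\varepsilon}+\mathit{Lap}\Big(\frac1{\eta\varepsilon}\Big)\Big\rceil\Big\}$$
and runs Algorithm 1 with budget $(1-\eta)\varepsilon$. The following is our main result.

**Theorem 3.4.** *Tuned GibbsTree is sound and $\varepsilon$-DP. On every dataset $D$ it has margin*
$$\frac{\theta^*(D)+1}{\eta}+\frac{4L}{\eta^2\varepsilon},\qquad\text{and moreover}\qquad\theta^*(D)\le\Delta^*\big(D,(1-7\eta)\varepsilon\big).$$

**Examples.** Take $\varepsilon\le1$ and $p=1/(2\beta)$, and regard $\beta,\eta,\gamma$ as constants.

- *Spread data.* Suppose that, along every path, a count above $1$ at least halves within $k$ levels. For $\theta\ge1$, a record then meets at most $k$ nodes with count in $(2^j\theta,2^{j+1}\theta]$. Summing over $j$ gives $N_\theta(u)\le2k\,c(u)/\theta$, so our margin is $O(k/\varepsilon)$. A regular grid has $k=1$. There PrivTree's margin is $\Omega(\varepsilon^{-1}\log n)$ as $n\to\infty$.
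- *Skewed data.* Take a path of $h$ nodes, with $\lceil m\rceil$ records leaving it after each node. Then $\theta^*\le\lceil m\rceil$, so our margin is $O(1/\varepsilon)$. PrivTree stops a constant fraction of the way down, and its margin is $\Omega(h/\varepsilon)=\Omega(n)$.

**Two-Sided Classification.** Lebeda and Wu [17] consider a binary trie of height $h$ and a threshold $\tau\ge0$. With probability $1-\gamma$, every node with count at least $\tau+\alpha$ must be reported, and no node with count below $\tau-\alpha$. They achieve $\alpha=O((h+\ln(1/\gamma))/\varepsilon)$ by pruning the trie and then classifying what remains. We can substitute our algorithm for their pruning stage.

**Corollary 1.** *Let $\varepsilon\le1$, and let $\bar n$ be the smaller of $2^h$ and a public upper bound on $n$. There is an $\varepsilon$-DP algorithm for this problem with*
$$\alpha=O\big(\theta^*(D)+\varepsilon^{-1}\ln(\bar n/\gamma)\big),$$
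*where $\theta^*$ is computed with $p=1/4$, $\eta=1/10$ and budget $\varepsilon/2$.*

Since $\theta N_\theta(u)\le(h+1)c(u)$, we always have $\theta^*=O(h/\varepsilon)$. The bound is therefore never asymptotically worse than that of [17]. On the skewed example, with $\bar n=O(n)$ and constant $\varepsilon,\gamma$, it improves $O(h)$ to $O(\log h)$.

## 4 Decompositions under Gaussian Privacy

We next show that the linear worst-case cost is specific to pure privacy. Let $\bar\Phi(x)=\Pr[\mathcal N(0,1)>x]$. An algorithm is *$\mu$-Gaussian differentially private* ($\mu$-GDP) [5] if, for every output event $E$, the value $\bar\Phi^{-1}(\Pr[E])$ changes by at most $\mu$ between neighbors.

We follow the same plan as before: take the bound given by group privacy, and use ratios of its consecutive values. Put $t_{-1}=-\infty$ and $t_j=\bar\Phi^{-1}(p^{j+1})$. Working top-down, split a node of depth $j$ and count $c$ independently with probability
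$$\frac{\bar\Phi(t_j-\mu c)}{\bar\Phi(t_{j-1}-\mu c)}.\tag{8}$$

**Theorem 4.1.** *Rule (8) is sound and $\mu$-GDP, and it terminates almost surely. It splits each node $v$ of depth $h$ with probability at least $\bar\Phi(t_h-\mu c(v))$. If every record passes through $v$, no sound $\mu$-GDP algorithm splits $v$ with higher probability.*

The optimal worst-case cost of depth $h$ is thus $t_h/\mu\sim\sqrt{2h\ln(1/p)}/\mu$. Every node of the infinite tree gets the power it would have if the entire budget were spent on one Gaussian test of its count, at false-positive rate $p^{h+1}$.

## 5 Connections to SVT

The binary sparse vector technique (SVT) was once claimed to give unlimited positive and negative answers with $O(1/\varepsilon)$ noise. This was refuted in [2, 20]. At threshold zero, rule (3) shows how much of that claim can be recovered.

The privacy analysis of Section 3.3 never uses the tree. We may replace nodes by arbitrary counting queries, with $\Gamma(A)$ the set of records that satisfy some query in $A$. A split then becomes a positive answer. Soundness and Lemma 3.1(a) carry over unchanged.

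**Theorem 5.1.** *Rule (3) is sound and $\varepsilon$-DP on any adaptive sequence of counting queries. For a fixed finite sequence, let $G$ be the set of queries with nonzero count.*

*(a) If $\varepsilon|\Gamma(A)|\ge|A|\ln\frac{|G|}{p\gamma}$ for all nonempty $A\subseteq G$, the rule accepts all of $G$ with probability at least $1-\gamma$.*

*(b) If $\varepsilon|\Gamma(A)|\le|A|\ln\frac1{2p}$ for some $A\subseteq G$, every sound $\varepsilon$-DP algorithm accepts all of $G$ with probability at most $2^{-|A|}$.*

The limit is thus Hall's condition: the positive queries must be able to claim disjoint groups of records. No bound on the number of queries per record is needed, so the theorem covers substring queries without truncation, as well as itemset lattices. For general queries, however, we do not have an efficient way to evaluate (1).

## 6 Additional Related Work

The closest works are [20] and [17], discussed above. He [14] analyzes PrivTree's resolution error for private synthetic measures. Under approximate privacy, the dependence on height can be logarithmic or smaller [1, 10, 16], and our lower bounds do not apply.

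Removing records once they have been used goes back to private set cover [12] and appears in the SVT of Kaplan, Mansour and Stemmer [15]. Ghazi et al. [9] obtain pure privacy for such algorithms by subsampling at rate $1-e^{-\varepsilon}$. The same rate appears in (4), although we sum over the samples instead of drawing one. The idea of letting a record spend one unit where it is needed appears in private set union [11] and in flow-based Lipschitz extensions [18]. Matching a group-privacy bound exactly, as in Section 4, was done for flat partition selection by Desfontaines et al. [4].

## 7 Concluding Remarks

A private split costs $\ln(1/p)/\varepsilon$ records, and the descendants of the split node can share this cost. GibbsTree achieves this on every dataset, up to the slack in Theorem 3.4.

Our results assume exact real arithmetic, and we have not evaluated them experimentally. Two questions remain open: an instance-wise version of Theorem 4.1, and an efficient version of Theorem 5.1.

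## Appendix: Proofs

**Proof of Lemma 3.1.** For (a), delete $\Gamma(A)$ and apply soundness and group privacy.

For (b), let $A$ be any finite set of nodes counted by $N_\Delta(u)$, and let $X$ be the number of them that are split. Put $a=1/(p\sqrt\gamma)$. After the $c(u)$ records through $u$ are deleted, soundness gives
$$\mathbb E\,a^X=\sum_{B\subseteq A}(a-1)^{|B|}\Pr[\text{all of }B\text{ is split}]\le(1+pa)^{|A|}.$$
On the original dataset, $\mathbb EX\ge(1-\gamma)|A|$. Jensen's inequality and group privacy yield
$$\frac{\varepsilon c(u)}{|A|}\ \ge\ (1-\gamma)\ln a-\ln(1+pa)\ \ge\ (1-\gamma)\ln\frac1p-\gamma\ln\frac1{\sqrt\gamma}-\sqrt\gamma .$$
The two subtracted terms total at most $(1+1/e)\sqrt\gamma$, and $1+1/e<\ln4\le\ln(1/p)$. Since $\gamma\le\sqrt\gamma$, the claim follows. ∎

**Local models.** The *local model* at $u$ is the Gibbs distribution of (4), built only from the records through $u$ and the factors of nodes in the subtree of $u$. Let $\zeta_u(r)$ be its probability that a node $r\succeq u$ is blank, and put $z(u)=\zeta_u(u)$. An untested node has $z(u)=e^{-\varepsilon c(u)}$, and a rejected node has $z(u)=1$. The local model at the root is the full Gibbs distribution.

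Distinct children share no records. The local model at a split node $u$ is therefore obtained in two steps:

1. Take the product of the children's local models and the independent marks of the records that end at $u$.
2. Multiply the weight of the event "$u$ is blank" by $1/p$, and renormalize.

**Proof of Lemma 3.2.** Inserting a record raises $c_\theta$ by one at exactly those nodes of its path whose previous count was at least $\theta$. These nodes form an initial segment of the path. Inserting the records one at a time and keeping the nonempty segments gives $D_\theta$. The same observation gives the statement about neighbors. We may now assume $\theta=0$.

The factors of (4) outside the subtree of $v$ depend on the records through $v$ only through whether $v$ is blank. Let $\Lambda(v)$ be the expected product of these factors given that $v$ is blank, divided by the corresponding value when it is not. Thus $\Lambda(\text{root})=1$. For an untested $v$,
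$$\frac{Z(S,R)}{Z(S+v,R)}=\frac{1-e^{-\varepsilon c(v)}+e^{-\varepsilon c(v)}\Lambda(v)}{1-e^{-\varepsilon c(v)}+e^{-\varepsilon c(v)}\Lambda(v)/p},$$
which is the probability in Line 1.

We check inductively that Visit receives $\Lambda(v)$ and returns the final $z(v)$. The value $\Lambda(v)$ does not change during the call. The variable $y$ is the probability that $v$ is blank under the product distribution of step 1. When the child $w$ is reached, $y'$ is the probability, under the same distribution, that no record through $v$ but not through $w$ is marked.

If $w$ is not blank, neither is $v$, and the relative outside weight is $1$. If $w$ is blank, that weight is $\Lambda(v)/p$ with probability $y'$ and is $1$ otherwise. Hence $\Lambda(w)=1-y'+y'\Lambda(v)/p$. Finally, step 2 gives $z(v)=(y/p)/(1-y+y/p)$, which is Line 4. ∎

**Proof of Lemma 3.3.** More than $t$ nodes are tested only if the first $t$ tests contain at least $t/\beta$ splits. On the empty dataset, each test splits independently with probability $p\le1/(2\beta)$. By the Chernoff bound, the event then has probability at most $e^{-t/(6\beta)}$. Now apply group privacy to the first $t$ decisions. ∎

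**Proof of Theorem 3.2.** Line 3 gives $1\le\Lambda\le p^{-j}$ at depth $j$. The probability in Line 1 increases with the count and decreases with $\Lambda$. Put $a=e^{\varepsilon c(v)}-1$. Whatever the history, the node at depth $j$ on the path to $v$, once tested, is split with probability at least $(a+p^{-j})/(a+p^{-j-1})$. The product over $j=0,\dots,h$ is
$$\frac{a+1}{a+p^{-h-1}}\ \ge\ \frac{Q}{1+Q}.$$
The upper bound is Lemma 3.1(a), applied to the path. ∎

**Proof of Theorem 3.3.** Let $P$ be the path from the root to $v$. By (6), the numbers $N(u)$ for $u\in P$ are finite. They are distinct positive integers, so $\sum_{u\in P}N(u)^{-2}<2$.

*Comparing local and global models.* Whenever a node $r\succeq u$ is about to be tested,
$$\zeta(r)\le\zeta_u(r)+\sum_{u'\prec u}z(u').\tag{9}$$
To see this, let $u'$ be the parent of $u$. After step 1 at $u'$, the node $r$ is blank with probability $\zeta_u(r)$. Step 2 does not increase the probability of any marking in which $u'$ is not blank. Hence $\zeta_{u'}(r)\le\zeta_u(r)+z(u')$. Iterating up to the root gives (9).

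*How $z(u)$ changes.* A test outside the subtree of $u$, or of an empty node, leaves $z(u)$ unchanged. Consider a test of a nonempty $r\succeq u$. If $u$ is blank, so is $r$. Splitting $r$ therefore multiplies $z(u)$ by $p^{-1}/(1+K\zeta_u(r))\le1/p$, and rejecting $r$ multiplies it by $1/\zeta_u(r)$.

*A supermartingale for each $u\in P$.* Implement each test with a fresh uniform $U\in[0,1]$, rejecting $r$ when $U<K\zeta(r)/(1+K\zeta(r))$. Call the rejection of a nonempty $r\succeq u$ *exceptional for $u$* if $U\ge K\zeta_u(r)$.

Let $i$ and $j$ count the nonempty nodes $r\succeq u$ that have so far been split and rejected, respectively. Define
$$X_u=z(u)\,p^{\,i}\,(p\eta)^{j}\,(1+\eta)^{-(i+j)},$$
and set $X_u=0$ from the first exceptional rejection onward. A non-exceptional rejection has probability at most $K\zeta_u(r)$. A test of a nonempty $r\succeq u$ therefore multiplies $X_u$, in conditional expectation, by at most
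$$\frac{1+K\zeta_u(r)\cdot p\eta/\zeta_u(r)}{1+\eta}\le1 .$$
So $X_u$ is a nonnegative supermartingale that starts at $e^{-\varepsilon c(u)}$.

*Three bad events.* Put $\tau_u=p\gamma/(6N(u)^4)$. Call a state *good* if $z(u)\le\tau_u$ for all $u\in P$.

1. Some $X_u$ reaches $(6N(u)^2/\gamma)\,e^{-\varepsilon c(u)}$. By the maximal inequality for nonnegative supermartingales, this has probability at most $\sum_{u\in P}\gamma/(6N(u)^2)<\gamma/3$.

2. A test made in a good state is an exceptional rejection for some $u\in P$. For each $u$ there are at most $N(u)$ relevant tests. By (9), each is exceptional with probability at most $K\sum_{u'\prec u}\tau_{u'}$. At most $N(u')$ nodes of $P$ lie below $u'$, and each has $N(u)\le N(u')$. The total probability is thus at most $\sum_{u'\in P}K\tau_{u'}N(u')^2<\gamma/3$.

3. A node $w\in P$ is rejected in a good state. By (9) with $r=u=w$, this has probability at most $K\sum_{u\preceq w}\tau_u$. The total over $w$ is at most $\sum_{u\in P}K\tau_uN(u)<\gamma/3$.

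Suppose that none of these events occurs. We show by induction that every state is good. If all earlier states were good, no $X_u$ has been set to zero. We have $i+j\le N(u)$, and $j\le\ell(u)$ because rejected nodes are pairwise incomparable. Hence
$$z(u)\ \le\ \frac{6N(u)^2}{\gamma}\,e^{-\varepsilon c(u)}\,p^{-N(u)}\,(p\eta)^{-\ell(u)}\,e^{\eta N(u)}\ \le\ \tau_u,$$
where the last step is (6). So all states are good, and no node of $P$ is rejected. Since the algorithm terminates, $v$ is split. ∎

**Proof of Lemma 3.4.** The condition in (7) holds for $\theta=n$ and is preserved when $\theta$ increases. For neighbors $D,D'$, in either order, we have $N'_{\theta+1}(u)\le N_\theta(u)$ and $c(u)+\theta\le c'(u)+\theta+1$. So if $\theta$ satisfies the condition for $D$, then $\theta+1$ satisfies it for $D'$. ∎

**Proof of Theorem 3.4.** Privacy follows from Lemma 3.4, Theorem 3.1 and composition. Soundness holds for each value of $\theta$, and hence for their mixture.

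Suppose that a sound $(1-7\eta)\varepsilon$-DP algorithm has integer margin $\Delta$ on $D$. Since $2\sqrt\gamma\le\eta$, Lemma 3.1(b) gives
$$m\,N_\Delta(u)\le\frac{1-7\eta}{(1-\eta)(1-6\eta)}\,c(u)\le c(u)$$
for all $u$. Thus $\theta^*\le\Delta$.

It remains to bound our margin. With probability at least $1-\gamma/2$, the Laplace noise has magnitude at most $L/(\eta\varepsilon)$. Then
$$\theta^*+\frac{2L}{\eta\varepsilon}\ \le\ \theta\ \le\ \theta^*+\frac{4L}{\eta\varepsilon}+1 .$$
Fix such a $\theta$, a node $v$ whose count exceeds the claimed margin, and $u\preceq v$. Put $c=c(u)$, so that $c\ge\theta/\eta$. We verify (6) for $D_\theta$, with budget $(1-\eta)\varepsilon$ and failure probability $\gamma/2$.

The left side is $(1-\eta)\varepsilon(c-\theta)\ge(1-2\eta)\varepsilon c$. On the right, $N=N_\theta(u)\le(1+\eta)c/m$ by (7). Also $\ell\le c/\theta$, because incomparable nodes share no records. Using $6\ln N\le\eta N+6\ln(6/\eta)$, the right side is at most
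$$\Big(\ln\frac1p+2\eta\Big)N+\ell L+\Big[6\ln\frac6\eta+\ln\frac{144}{p\gamma^2}\Big].$$
The first term is at most $(1+2\eta)(1+\eta)(1-6\eta)\varepsilon c\le(1-3\eta)\varepsilon c$.

The bracket is at most $7L$, because $6/\eta\le3/\sqrt\gamma$ and $3^6\cdot144\le400^2\le\gamma^{-2}$. Since $c/\theta\ge10$, the last two terms total at most $2Lc/\theta\le\eta\varepsilon c$.

So (6) holds, and $v$ is split with probability at least $1-\gamma$ overall. ∎

**Proof of Corollary 1.** We use Theorem 3.1 of [17]. For any fixed nonempty ancestor-closed subtree $T$ of the trie, it gives an $\varepsilon$-DP algorithm that, with probability at least $1-\gamma$, classifies all nodes of $T$ with two-sided error $(2/\varepsilon)\ln(|T|/\gamma)$.

Run tuned GibbsTree with budget $\varepsilon/2$ and per-node failure probability $\min\{1/400,\gamma/(3\bar n)\}$. The tree of nodes whose counts exceed its margin has at most $\bar n$ leaves. So all those nodes lie in $\mathcal T$ with probability at least $1-\gamma/3$.

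By Lemma 3.3 and $|\mathcal T|<2^{h+1}$, we have $|\mathcal T|=O(\bar n+\ln(1/\gamma))$ with probability at least $1-\gamma/3$. Apply the cited algorithm to $\mathcal T$ with budget $\varepsilon/2$ and failure probability $\gamma/3$. Then $\alpha$ can be taken to be the larger of its error and our margin plus one. ∎

**Proof of Theorem 4.1.** Let $\kappa=-(\ln\bar\Phi)'$ be the hazard rate of a standard normal variable $Y$. It is increasing and log-concave [19], since
$$(\ln\kappa)'(x)=\mathbb E[Y-x\mid Y>x]>0,\qquad(\ln\kappa)''(x)=-\operatorname{Var}(Y\mid Y>x)<0 .$$
Consequently, $\kappa(x-\mu)/\kappa(x)$ is at most $1$ and increases with $x$.

*Utility.* The probability (8) equals $\exp\big(-\int_{t_{j-1}-\mu c}^{t_j-\mu c}\kappa\big)$. It is $p$ at $c=0$, which gives soundness, and it increases with $c$. Replacing each ancestor's count by $c(v)$ makes the product telescope to $\bar\Phi(t_h-\mu c(v))$.

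Conversely, a sound algorithm splits $v$ on the empty dataset with probability at most $p^{h+1}=\bar\Phi(t_h)$. Adding $c(v)$ records one at a time gives the matching upper bound.

*Privacy.* Let $c_0\ge c_1\ge\cdots$ be the counts along the path of an added record, before it is added. If the path is finite, extend it by dummy nodes that repeat the last count, which can only reveal more. Given the depth $J$ of the first rejection on this path, the rest of the output has the same law on both datasets. So it suffices to analyze $J$.

The intervals $I_j=(t_{j-1}-\mu c_j,\ t_j-\mu c_j]$ are disjoint and ordered from left to right. Their union $B$ contains a right half-line, since the counts are eventually constant. Let $X$ be the first point of a Poisson process on $B$, with intensity $\kappa(x)$ for the smaller dataset and $\kappa(x-\mu)$ for the larger. In both cases, the index of the interval containing $X$ has the law of $J$.

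The likelihood ratio of $X$ at $x\in B$ is
$$\frac{\kappa(x-\mu)}{\kappa(x)}\,\exp\int_{B\cap(-\infty,x]}\big(\kappa(y)-\kappa(y-\mu)\big)\,dy,$$
which is increasing. By the Neyman–Pearson lemma, it suffices to consider events $\{X>x\}$.

Suppose that such an event has probability $\bar\Phi(b)$ on the smaller dataset. Then $B\cap(-\infty,x]$ and $(-\infty,b]$ have the same $\kappa$-mass. Because $\kappa(\cdot-\mu)/\kappa$ is increasing, the half-line has the least $\kappa(\cdot-\mu)$-mass among all sets of that $\kappa$-mass. The event therefore has probability at most $\bar\Phi(b-\mu)$ on the larger dataset. This proves one direction of $\mu$-GDP, and taking complements gives the other.

*Termination.* On the empty dataset, the output is a subcritical branching process and is almost surely finite. By $\mu$-GDP, an infinite output has probability zero on every dataset. ∎

**Proof of Theorem 5.1.** Condition on the analyst's randomness. A sequence of answers then determines the queries, so the privacy analysis of Section 3.3 applies unchanged. Each query with count zero is accepted with conditional probability $p$, which gives soundness.

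Such a query multiplies $Z$ by $1/p$ if it is accepted and by $1$ if it is rejected, so it does not affect later ratios. The probabilities of accepting the queries of $G$ therefore telescope to $1/Z(G,\emptyset)$. Under the hypothesis of (a),
$$Z(G,\emptyset)\le\big(1+Kp\gamma/|G|\big)^{|G|}\le e^{\gamma},$$
and $e^{-\gamma}\ge1-\gamma$. Part (b) is Lemma 3.1(a). ∎
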